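\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\OO}{\mathcal{O}}

\title{Error analysis for stochastic gradient optimization schemes without Kolmogorov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60H35; 65C30; 65K05; 65K10}
\keywords{stochastic gradient schemes; modified equations; uniform in time error estimates; coupling}

\begin{document}

\begin{abstract}
We give short proofs of the uniform in time error estimates of Br\'ehier, Dambrine and En-Nebbazi for a stochastic gradient scheme with a strongly convex objective function. Their two main theorems follow from two scalar recursions, without stochastic calculus or partial differential equations. In the second theorem the weak remainder improves from $h^2$ to $h^3$, and the strong remainder from $h$ to $h^{3/2}$, where $h$ is the time-step size. We also recover the weak approximation of the scheme by its first and second order modified equations, using a coupling and a linearization along deterministic gradient descent. The objective function only needs a bounded and Lipschitz continuous Hessian, and the modified objective function need not be convex.
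\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Gradient descent with noisy gradients is a basic method for approximating the minimizer $x^\star$ of a strongly convex function $F:\R^d\to\R$. A standard model for it is the scheme
\[
X_{n+1}=X_n-h\nabla F(X_n)+h\sigma(nh,X_n)\gamma_{n+1},
\]
where $h$ is the time-step size and the $\gamma_n$ are independent standard Gaussian vectors. On bounded time intervals, the gradient flow of $F$ approximates the scheme with weak order one. Order two is reached by the modified equation
\[
d\Y^h(t)=-\nabla F^h(\Y^h(t))\,dt+\sqrt h\,\sigma(t,\Y^h(t))\,dB(t),\qquad F^h=F+\frac h4|\nabla F|^2.
\]
See \cite{LTE} for weak error estimates on bounded intervals, and \cite{DDPR,FDD} for strong approximation of stochastic gradient schemes by diffusions.

In optimization one needs estimates which remain valid as $T=Nh$ tends to infinity. Br\'ehier, Dambrine and En-Nebbazi \cite{BDE} proved that both approximations hold uniformly in time. From this they deduced their two main theorems, whose weak error bounds read
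\[
|\E[\varphi(X_N)]-\varphi(x^\star)|={\rm O}\bigl(e^{-\mu T}+h\bigr),\qquad
|\E[\varphi(X_N)]-\varphi(x^\star)|={\rm O}\bigl(e^{-\mu T}(1+h\rho(T))^{\frac12}+h^2\bigr).
\]
Here $\mu$ is the convexity constant and $\rho$, defined in \eqref{eq:rho}, measures the accumulated noise. Their proof uses the Kolmogorov equations of the two continuous-time models. Its central step is the exponential decay of up to three spatial derivatives of the solutions, obtained from moment bounds on three variation processes. For this purpose the second theorem assumes that $F$ is of class $\mathcal C^5$, that $\sigma(t,\cdot)$ and $\varphi$ are of class $\mathcal C^3$, and that $F^h$ is strongly convex uniformly in $h$. The earlier uniform in time results \cite{FGLLL,LW}, which concern iterates confined to a compact set, also rest on the decay of derivatives of solutions to Kolmogorov or transport equations.

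In this article we prove these results of \cite{BDE} from two facts: the map $x\mapsto x-h\nabla F(x)$ is a contraction, and its derivative has a Lipschitz constant of size $h$. By Taylor's formula, the weak error is bounded by a multiple of
\[
|\E[X_n]-x^\star|+K\,\E[|X_n-x^\star|^2].
\]
The second term contracts twice as fast as the first. For a suitable constant $K$, this surplus absorbs the nonlinear error in the evolution of the mean, so the sum satisfies a closed linear recursive inequality. Both main theorems follow by summing it.

The comparison with $\Y^h$ is therefore not needed for the main theorems, but it has a short proof as well. Drive the scheme and $\Y^h$ by the same Wiener process. Their distance is then of size $h^{3/2}$, while the distance from the scheme to deterministic gradient descent is of size $h^{1/2}$. Linearizing along the deterministic trajectory costs the product of these two distances, which is the required $h^2$.

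Several ingredients are classical. The second moment recursion is standard in stochastic optimization, see for instance \cite{MB}. Expanding $\nabla F$ at $x^\star$ to control the bias through the second moment is done in \cite{DDB} for the stationary law of the scheme. Our coupling estimate follows Milstein's method, in which a local error and its conditional mean are bounded separately \cite{MTbook}; see \cite{MT} for small noise and \cite{LWME} for a uniform in time version. Coupled small noise paths are compared with the deterministic Euler trajectory in \cite{AHS} to bound variances. Weak errors are derived from the equation of the error process in \cite{CKL}, by Malliavin calculus. Our contribution is to show that elementary arguments of this kind give the results of \cite{BDE} in full, under weaker assumptions. The proofs use no result from these works.

Section~\ref{sec:setting} fixes the assumptions, and Section~\ref{sec:results} states the results and compares them with \cite{BDE}. Section~\ref{sec:aux} contains the two recursions. The main theorems are deduced in Section~\ref{sec:proof12}, and the modified equations are treated in Section~\ref{sec:proof3}.

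\section{Setting}\label{sec:setting}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $|\cdot|_{\rm op}$ for the operator norm. For a random vector or matrix $U$, set $\|U\|_p=(\E[|U|^p])^{1/p}$. A \emph{test function} is a mapping $\varphi:\R^d\to\R$ of class $\mathcal C^1$ with Lipschitz continuous gradient. Its size is measured by
\[
[\varphi]=|\nabla\varphi(x^\star)|+{\rm Lip}(\nabla\varphi).
\]

\subsection{The stochastic gradient optimization scheme}

Let $B$ be a standard Wiener process in $\R^d$ with respect to a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions. For $n\in\N=\{0,1,\ldots\}$, set $t_n=nh$, $\E_n=\E[\,\cdot\,|\mathcal F_{t_n}]$ and $\gamma_{n+1}=h^{-1/2}(B(t_{n+1})-B(t_n))$. Given $x_0\in\R^d$, the scheme is
\begin{equation}\label{eq:scheme}
X_0=x_0,\qquad X_{n+1}=G(X_n)+h\sigma(t_n,X_n)\gamma_{n+1},\qquad\text{where } G(x)=x-h\nabla F(x).
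\end{equation}

\subsection{Assumptions}

\begin{ass}[Objective function]\label{ass:F}
The function $F$ is of class $\mathcal C^2$, and there are constants $0<\mu\le L$ and $M\ge0$ such that for all $x,y\in\R^d$
\[
\mu I_d\preceq\nabla^2F(x)\preceq LI_d,\qquad |\nabla^2F(x)-\nabla^2F(y)|_{\rm op}\le M|x-y|.
\]
\end{ass}

The unique minimizer $x^\star$ of $F$ then satisfies $\nabla F(x^\star)=0$.

\begin{ass}[Diffusion coefficient]\label{ass:sigma}
The mapping $\sigma:[0,\infty)\times\R^d\to\R^{d\times d}$ is continuous. There are a constant $S$ and a measurable function $\varsigma:[0,\infty)\to[0,S]$ such that for all $t\ge0$ and $x,y\in\R^d$
\[
|\sigma(t,x)-\sigma(t,y)|\le S|x-y|,\qquad |\sigma(t,x)|\le\varsigma(t)(1+|x-x^\star|).
\]
\end{ass}

The second order results use one more condition.

\begin{ass}[Regularity in time]\label{ass:time}
There is a constant $L_\sigma$ such that $|\sigma(t,x)-\sigma(s,x)|\le L_\sigma|t-s|$ for all $s,t\ge0$ and $x\in\R^d$.
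\end{ass}

We set
\begin{equation}\label{eq:rho}
H=\frac{\mu}{2L^2+18S^2},\qquad R=\max(1,|x_0-x^\star|),\qquad \rho(T)=\int_0^Te^{2\mu t}\varsigma(t)^2\,dt.
\end{equation}
Throughout, $h\in(0,H)$, so that
\begin{equation}\label{eq:h}
\mu h\le Lh\le\tfrac12,\qquad L^2h\le\mu,\qquad 18S^2h\le\mu.
\end{equation}
The letter $C$ denotes constants which depend only on $\mu,L,M,S$, and on $L_\sigma$ when Assumption~\ref{ass:time} is in force.

\subsection{First and second order modified equations}

The first order model is the gradient flow
\begin{equation}\label{eq:ODE}
\frac{d\X^0(t)}{dt}=-\nabla F(\X^0(t)),\qquad \X^0(0)=x_0.
\end{equation}
Set $p(y)=\nabla^2F(y)\nabla F(y)$ and $b=\nabla F^h=\nabla F+\frac h2p$. The second order model is
\begin{equation}\label{eq:SDE}
d\Y^h(t)=-b(\Y^h(t))\,dt+\sqrt h\,\sigma(t,\Y^h(t))\,dB(t),\qquad \Y^h(0)=x_0.
\end{equation}
Assumption~\ref{ass:F} gives $|\nabla F(y)|\le L|y-x^\star|$, and hence
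\begin{equation}\label{eq:p}
|p(y)|\le L^2|y-x^\star|,\qquad |p(y')-p(y)|\le\bigl(L^2+ML|y-x^\star|\bigr)|y'-y|.
\end{equation}
The coefficients of \eqref{eq:SDE} are thus locally Lipschitz continuous with linear growth, uniformly in $t$. Such an equation has a unique global strong solution, whose moments of every order are bounded on bounded time intervals \cite[Sections~2.3 and~2.4]{Mao}.

\section{Main results}\label{sec:results}

\subsection{Error estimates}

In the three statements below, $x_0\in\R^d$, $h\in(0,H)$, $N\in\N$ and the test function $\varphi$ are arbitrary, and $T=Nh$.

\begin{theo}\label{theo:1}
Under Assumptions~\ref{ass:F} and~\ref{ass:sigma}, the weak error, the expected residual and the strong error satisfy
\begin{align*}
|\E[\varphi(X_N)]-\varphi(x^\star)|&\le C[\varphi]R^2\bigl(e^{-\mu T}+h\bigr),\\
\E[F(X_N)]-F(x^\star)&\le CR^2\bigl(e^{-2\mu T}+h\bigr),\\
\E[|X_N-x^\star|]\le\|X_N-x^\star\|_2&\le CR\bigl(e^{-\mu T}+h^{\frac12}\bigr).
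\end{align*}
\end{theo}

\begin{theo}\label{theo:2}
Under Assumptions~\ref{ass:F}, \ref{ass:sigma} and~\ref{ass:time}, the same errors satisfy
\begin{align*}
|\E[\varphi(X_N)]-\varphi(x^\star)|&\le C[\varphi]R^2\Bigl(e^{-\mu T}\bigl(1+h\rho(T)\bigr)^{\frac12}+h^3\Bigr),\\
\E[F(X_N)]-F(x^\star)&\le CR^2\Bigl(e^{-2\mu T}\bigl(1+h\rho(T)\bigr)+h^3\Bigr),\\
\E[|X_N-x^\star|]\le\|X_N-x^\star\|_2&\le CR\Bigl(e^{-\mu T}\bigl(1+h\rho(T)\bigr)^{\frac12}+h^{\frac32}\Bigr).
\end{align*}
\end{theo}

The last result compares the scheme with its modified equations, uniformly in time.

\begin{theo}\label{theo:3}
Under Assumptions~\ref{ass:F} and~\ref{ass:sigma}, one has
\begin{equation}\label{eq:weak1}
|\E[\varphi(X_N)]-\varphi(\X^0(T))|\le C[\varphi]R^3h.
\end{equation}
If Assumption~\ref{ass:time} also holds, then
\begin{align}
\|X_N-\Y^h(T)\|_2&\le CR^2h^{\frac32},\label{eq:strong2}\\
|\E[\varphi(X_N)]-\E[\varphi(\Y^h(T))]|&\le C[\varphi]R^5h^2.\label{eq:weak2}
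\end{align}
\end{theo}

\subsection{Comparison with earlier results}

Assumptions~\ref{ass:F} and~\ref{ass:sigma} follow from the basic Assumptions~2.1 and~2.2 of \cite{BDE}, and Assumption~\ref{ass:time} is one clause of Assumption~2.4 there. If $F^h$ is $\mu$-strongly convex for all small $h$, as in \cite[Assumption~2.3]{BDE}, then so is $F$, by letting $h\to0$. The same rate $\mu$ can therefore be used here. The test functions of \cite{BDE} have a bounded Hessian, and $[\varphi]$ is at most the corresponding factor in the constants of that article.

Moreover $R^j\le1+|x_0-x^\star|^k$ for $0\le j\le k$, and $H$ may be decreased at will. Hence Theorems~\ref{theo:1} and~\ref{theo:2} contain \cite[Theorems~1 and~2]{BDE}, and Theorem~\ref{theo:3} contains \cite[Propositions~5.1 and~6.2]{BDE}, including the dependence on $x_0$ and $\varphi$.

\begin{rem}
It is asked in \cite[Remark~2.2]{BDE} whether another choice of modified drift gives uniform second order weak estimates under weaker conditions on $F$. By \eqref{eq:weak2}, the original drift already does.
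\end{rem}

\begin{rem}
The strong remainder $h^{3/2}$ in Theorem~\ref{theo:2} does not conflict with the errors of order $h$ observed in \cite[Section~3.2]{BDE} for $F'(x)=x+\arctan(x/\epsilon)$ and $\epsilon\le10^{-5}$. There $L=1+1/\epsilon$, and all the tested step sizes satisfy $Lh>2$, so they lie outside $(0,H)$.
\end{rem}

\section{Auxiliary results on the scheme}\label{sec:aux}

From now on Assumptions~\ref{ass:F} and~\ref{ass:sigma} hold, and we translate the coordinates so that $x^\star=0$. Set $q=1-\mu h\in[\frac12,1)$. The eigenvalues of the symmetric matrix $DG(x)=I_d-h\nabla^2F(x)$ lie in $[0,q]$. Therefore
\begin{equation}\label{eq:G}
G(0)=0,\qquad |DG(x)|_{\rm op}\le q,\qquad |G(x)-G(y)|\le q|x-y|.
\end{equation}
We shall often use the following fact, which is immediate by induction: if $0<\lambda h\le1$, then
\begin{equation}\label{eq:rec}
u_{n+1}\le(1-\lambda h)u_n+ah\ \text{ for all }n\quad\Longrightarrow\quad u_n\le\max(u_0,a/\lambda)\ \text{ for all }n.
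\end{equation}

\subsection{Linearization at a deterministic point}

\begin{lemma}\label{lem:lin}
Let $U,V$ be square integrable random vectors, let $z\in\R^d$, and set
\[
\theta=\|V-U\|_2\bigl(\|U-z\|_2+\tfrac12\|V-U\|_2\bigr).
\]
Then, for every test function $\varphi$,
\begin{align}
|\E[G(V)-G(U)]|&\le q\,|\E[V-U]|+Mh\theta,\label{eq:linG}\\
|\E[\varphi(V)-\varphi(U)]|&\le[\varphi]\bigl((1+|z|)\,|\E[V-U]|+\theta\bigr).\label{eq:linphi}
\end{align}
\end{lemma}

\begin{proof}
Let $\psi$ be a mapping whose derivative is $\ell$-Lipschitz for the operator norm. One has
\[
\psi(V)-\psi(U)=D\psi(z)(V-U)+\int_0^1\bigl(D\psi(U+\tau(V-U))-D\psi(z)\bigr)(V-U)\,d\tau.
\]
By the Cauchy--Schwarz inequality, the expected norm of the integral is at most $\ell\theta$. Since $z$ is deterministic, the first term has expectation $D\psi(z)\E[V-U]$. For $\psi=G$, use $\ell=Mh$ and \eqref{eq:G}. For $\psi=\varphi$, use $\ell=[\varphi]$ and $|\nabla\varphi(z)|\le[\varphi](1+|z|)$.
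\end{proof}

\subsection{Bounds on the first two moments}

Let $z_{n+1}=G(z_n)$ be a deterministic gradient descent trajectory. We shall take $z_0=0$ in Section~\ref{sec:proof12} and $z_0=x_0$ in Section~\ref{sec:proof3}. With $K=1+M/\mu$, define
\[
m_n=\E[|X_n-z_n|^2],\qquad w_n=|\E[X_n]-z_n|+Km_n,\qquad s_n=\E[|\sigma(t_n,X_n)|^2].
\]
These quantities are finite because $G$ and $\sigma$ have linear growth. The accumulated noise is described by
\[
\Sigma_j(N)=h^2\sum_{n=0}^{N-1}q^{j(N-1-n)}s_n,\qquad j\in\{1,2\}.
\]

\begin{lemma}\label{lem:main}
For all $N\in\N$ and every test function $\varphi$, one has
\begin{gather}
|\E[\varphi(X_N)]-\varphi(z_N)|\le[\varphi](1+|z_N|)\,w_N,\label{eq:phiw}\\
m_N\le e^{-2\mu t_N}m_0+\Sigma_2(N),\qquad w_N\le e^{-\mu t_N}w_0+K\Sigma_1(N),\label{eq:mw}\\
\|X_N\|_2\le R,\qquad \Sigma_2(N)\le\Sigma_1(N)\le CR^2h.\label{eq:bounded}
\end{gather}
\end{lemma}

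\begin{proof}
We use Lemma~\ref{lem:lin} with $U=z=z_n$ and $V=X_n$, so that $\theta=m_n/2$. Inequality \eqref{eq:linphi} gives \eqref{eq:phiw}.

The noise term in \eqref{eq:scheme} is centered given $\mathcal F_{t_n}$ and has second moment $h^2s_n$. Hence \eqref{eq:G} and \eqref{eq:linG} yield
\begin{equation}\label{eq:two}
m_{n+1}\le q^2m_n+h^2s_n,\qquad |\E[X_{n+1}]-z_{n+1}|\le q\,|\E[X_n]-z_n|+\frac{Mh}{2}m_n.
\end{equation}
Multiply the first inequality by $K$ and add the second. Since $K(q-q^2)=Kq\mu h\ge Mh/2$, this gives
\[
w_{n+1}\le qw_n+Kh^2s_n.
\]
Iterating the inequalities for $m_n$ and $w_n$, and using $q\le e^{-\mu h}$, proves \eqref{eq:mw}.

For \eqref{eq:bounded}, which does not involve $(z_n)$, choose $z_n=0$. Then $s_n\le2S^2(1+m_n)$, so \eqref{eq:two} and \eqref{eq:h} give $m_{n+1}\le(1-\frac{\mu h}2)m_n+\frac{\mu h}2$. By \eqref{eq:rec}, $\|X_n\|_2^2=m_n\le R^2$. It follows that $s_n\le4S^2R^2$, and $\Sigma_1(N)\le4S^2R^2h/\mu$.
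\end{proof}

\section{Proofs of Theorems~\ref{theo:1} and~\ref{theo:2}}\label{sec:proof12}

In this section $z_n=0$, so that $m_0\le w_0\le CR^2$. By \eqref{eq:phiw} and Assumption~\ref{ass:F}, the three errors satisfy
\begin{equation}\label{eq:errors}
|\E[\varphi(X_N)]-\varphi(0)|\le[\varphi]w_N,\qquad \E[F(X_N)]-F(0)\le\frac L2m_N,\qquad \|X_N\|_2=m_N^{\frac12}.
\end{equation}
The two theorems differ only in the way the sums $\Sigma_j(N)$ are estimated.

\begin{proof}[Proof of Theorem~\ref{theo:1}]
By \eqref{eq:mw} and \eqref{eq:bounded}, one has $m_N\le CR^2(e^{-2\mu T}+h)$ and $w_N\le CR^2(e^{-\mu T}+h)$. Insert these bounds in \eqref{eq:errors}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:2}]
We compare the sums with the integrals $\rho_j(T)=\int_0^Te^{j\mu t}\varsigma(t)^2\,dt$, where $\rho_2=\rho$. For every $t\in[t_n,t_{n+1}]$ with $n<N$, Assumption~\ref{ass:time} and \eqref{eq:bounded} give
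\[
s_n^{\frac12}\le\|\sigma(t,X_n)\|_2+L_\sigma h\le2R\varsigma(t)+L_\sigma h.
\]
Also $q^{N-1-n}\le2q^{N-n}\le2e^{-\mu(T-t)}$. Averaging over $t\in[t_n,t_{n+1}]$ and summing over $n$, we get
\[
\Sigma_j(N)\le CR^2h\int_0^Te^{-j\mu(T-t)}\bigl(\varsigma(t)^2+h^2\bigr)\,dt\le CR^2\bigl(he^{-j\mu T}\rho_j(T)+h^3\bigr).
\]
Therefore \eqref{eq:mw} becomes
\[
m_N\le CR^2\Bigl(e^{-2\mu T}\bigl(1+h\rho(T)\bigr)+h^3\Bigr),\qquad
w_N\le CR^2\Bigl(e^{-\mu T}\bigl(1+h\rho_1(T)\bigr)+h^3\Bigr).
\]
It remains to bound $\rho_1$ in terms of $\rho$. Since $\rho_1$ is absolutely continuous and $\rho_1(t)\le S^2e^{\mu t}/\mu$,
\[
\rho_1(T)^2=2\int_0^T\rho_1(t)e^{\mu t}\varsigma(t)^2\,dt\le\frac{2S^2}{\mu}\rho(T).
\]
With \eqref{eq:h}, this gives $(h\rho_1(T))^2\le h\rho(T)$, and thus $1+h\rho_1(T)\le\sqrt2\,(1+h\rho(T))^{1/2}$. The three estimates now follow from \eqref{eq:errors}.
\end{proof}

\section{Proof of Theorem~\ref{theo:3}}\label{sec:proof3}

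In this section $z_0=x_0$, so that $m_0=w_0=0$. By \eqref{eq:G} and Lemma~\ref{lem:main}, for all $n\in\N$,
\begin{equation}\label{eq:close}
|z_n|\le R,\qquad \|X_n-z_n\|_2^2\le w_n\le CR^2h.
\end{equation}
For each modified equation, we insert the exact solution into the discrete recursion and estimate the defect. The defects are then propagated by $G$. Stability thus comes from the scheme, which explains why no convexity of $F^h$ is required.

\subsection{The first order modified equation}

\begin{proof}[Proof of the inequality \eqref{eq:weak1}]
Since $\langle\nabla F(x),x\rangle\ge0$, the solution of \eqref{eq:ODE} satisfies $|\X^0(t)|\le R$. Its second derivative is $p(\X^0(t))$, so Taylor's formula and \eqref{eq:p} give $|\X^0(t_{n+1})-G(\X^0(t_n))|\le L^2Rh^2/2$. Hence
\[
|\X^0(t_{n+1})-z_{n+1}|\le q\,|\X^0(t_n)-z_n|+L^2Rh^2/2,
\]
and $|\X^0(T)-z_N|\le CRh$ by \eqref{eq:rec}. On the ball of radius $R$ centered at $0$ one has $|\nabla\varphi|\le[\varphi]R$, so $|\varphi(\X^0(T))-\varphi(z_N)|\le C[\varphi]R^2h$. Finally, \eqref{eq:phiw} and \eqref{eq:close} give $|\E[\varphi(X_N)]-\varphi(z_N)|\le C[\varphi]R^3h$.
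\end{proof}

\subsection{Moment bounds and local defect for the second order modified equation}

Write $Y(t)=\Y^h(t)$ and $Y_n=Y(t_n)$.

\begin{lemma}\label{lem:Y}
For all $n\in\N$ and $t\in[t_n,t_{n+1}]$, one has $\|Y(t)\|_4\le R$ and $\|Y(t)-Y_n\|_4\le CRh$.
\end{lemma}

\begin{proof}
By \eqref{eq:p} and \eqref{eq:h}, $\langle b(y),y\rangle\ge(\mu-L^2h/2)|y|^2\ge\frac\mu2|y|^2$. The generator of \eqref{eq:SDE} applied to $|y|^4$ is therefore at most
\[
-4|y|^2\langle b(y),y\rangle+6h|y|^2|\sigma(t,y)|^2\le-2\mu|y|^4+12S^2h\bigl(|y|^2+|y|^4\bigr)\le\mu\bigl(1-|y|^4\bigr).
\]
The last step uses $12S^2h\le2\mu/3$ and $2|y|^2\le1+|y|^4$. It\^o's formula then gives $\frac{d}{dt}\E[|Y(t)|^4]\le\mu(1-\E[|Y(t)|^4])$, whence $\E[|Y(t)|^4]\le R^4$.

Consequently $\|b(Y(t))\|_4+\|\sigma(t,Y(t))\|_4\le CR$. Integrate \eqref{eq:SDE} over $[t_n,t]$, and recall the moment inequality \cite[Section~1.7]{Mao}
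\[
\E\Bigl[\Bigl|\int_s^tg(r)\,dB(r)\Bigr|^4\Bigr]\le36\,(t-s)\int_s^t\E[|g(r)|^4]\,dr,
\]
valid for progressively measurable $g$. Thanks to the factor $\sqrt h$ in front of the noise, both the drift term and the noise term have $L^4$ norm at most $CRh$.
\end{proof}

\begin{lemma}\label{lem:defect}
Under Assumption~\ref{ass:time}, the defect $\delta_n=Y_{n+1}-G(Y_n)-h\sigma(t_n,Y_n)\gamma_{n+1}$ satisfies, for all $n\in\N$,
\[
\|\delta_n\|_2\le CR^2h^2,\qquad \|\E_n[\delta_n]\|_2\le CR^2h^3.
\]
\end{lemma}

\begin{proof}
In this proof, $\OO(h^k)$ denotes a random vector or matrix with $L^2$ norm at most $CR^2h^k$. By \eqref{eq:SDE},
\begin{equation}\label{eq:delta}
\delta_n=-\int_{t_n}^{t_{n+1}}\bigl(b(Y(t))-\nabla F(Y_n)\bigr)\,dt+\sqrt h\int_{t_n}^{t_{n+1}}\bigl(\sigma(t,Y(t))-\sigma(t_n,Y_n)\bigr)\,dB(t).
\end{equation}
For $t\in[t_n,t_{n+1}]$, set $\Delta(t)=Y(t)-Y_n$. Then
\begin{equation}\label{eq:expand}
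b(Y(t))-\nabla F(Y_n)=\nabla^2F(Y_n)\Delta(t)+\frac h2p(Y_n)+\OO(h^2).
\end{equation}
Indeed, by Taylor's formula and \eqref{eq:p}, the norm of the remainder is at most
\[
\frac M2|\Delta(t)|^2+\frac h2\bigl(L^2+ML|Y_n|\bigr)|\Delta(t)|,
\]
which is $\OO(h^2)$ by Lemma~\ref{lem:Y} and the Cauchy--Schwarz inequality.

In particular, the first integrand in \eqref{eq:delta} is $\OO(h)$. So is the second, whose norm is at most $S|\Delta(t)|+L_\sigma h$. The It\^o isometry gives $\delta_n=\OO(h^2)$.

Stochastic integrals starting at $t_n$ vanish under $\E_n$. Since $b(Y(s))=\nabla F(Y_n)+\OO(h)$, we obtain
\[
\E_n[\Delta(t)]=-\int_{t_n}^t\E_n[b(Y(s))]\,ds=-(t-t_n)\nabla F(Y_n)+\OO(h^2).
\]
Now apply $\E_n$ to \eqref{eq:delta} and \eqref{eq:expand}. As $|\nabla^2F(Y_n)|_{\rm op}\le L$ and $\nabla^2F(Y_n)\nabla F(Y_n)=p(Y_n)$, this yields
\[
\E_n[\delta_n]=p(Y_n)\int_{t_n}^{t_{n+1}}\Bigl(t-t_n-\frac h2\Bigr)\,dt+\OO(h^3).
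\]
The integral is zero, which proves the second bound.
\end{proof}

\subsection{Proof of the second order error estimates}

Set $e_n=Y_n-X_n$. Then $e_0=0$ and
\begin{equation}\label{eq:e}
e_{n+1}=G(Y_n)-G(X_n)+h\bigl(\sigma(t_n,Y_n)-\sigma(t_n,X_n)\bigr)\gamma_{n+1}+\delta_n.
\end{equation}

\begin{proof}[Proof of the inequality \eqref{eq:strong2}]
One has $\E_n[e_{n+1}]=G(Y_n)-G(X_n)+\E_n[\delta_n]$, and this is orthogonal in $L^2$ to $e_{n+1}-\E_n[e_{n+1}]$. Bounding the two parts by \eqref{eq:G}, Assumption~\ref{ass:sigma} and Lemma~\ref{lem:defect}, we get
\[
\|e_{n+1}\|_2^2\le\bigl(q\|e_n\|_2+CR^2h^3\bigr)^2+\bigl(Sh\|e_n\|_2+CR^2h^2\bigr)^2.
\]
By convexity, $(q\alpha+\beta)^2\le q\alpha^2+\beta^2/(1-q)$ for all real $\alpha,\beta$. Since $1-q=\mu h$, it follows with \eqref{eq:h} that
\[
\|e_{n+1}\|_2^2\le(q+2S^2h^2)\|e_n\|_2^2+CR^4h^4\le\Bigl(1-\frac{\mu h}2\Bigr)\|e_n\|_2^2+CR^4h^4.
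\]
By \eqref{eq:rec}, $\|e_n\|_2^2\le CR^4h^3$ for all $n$.
\end{proof}

\begin{proof}[Proof of the inequality \eqref{eq:weak2}]
We apply Lemma~\ref{lem:lin} with $U=X_n$, $V=Y_n$ and $z=z_n$. By \eqref{eq:strong2} and \eqref{eq:close}, for every $n$,
\[
\theta\le CR^2h^{\frac32}\bigl(Rh^{\frac12}+R^2h^{\frac32}\bigr)\le CR^4h^2.
\]
Take expectations in \eqref{eq:e}. Inequality \eqref{eq:linG} and Lemma~\ref{lem:defect} give
\[
|\E[e_{n+1}]|\le q\,|\E[e_n]|+Mh\theta+|\E[\delta_n]|\le q\,|\E[e_n]|+CR^4h^3,
\]
so $|\E[e_N]|\le CR^4h^2$ by \eqref{eq:rec}. Since $|z_N|\le R$, inequality \eqref{eq:linphi} yields
\[
|\E[\varphi(Y_N)]-\E[\varphi(X_N)]|\le[\varphi]\bigl(2R\,|\E[e_N]|+CR^4h^2\bigr)\le C[\varphi]R^5h^2.
\]
This is \eqref{eq:weak2}, and Theorem~\ref{theo:3} is proved.
\end{proof}

\end{document}
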